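# The condition number of a random Sylvester equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the conditioning of the Sylvester equation $AX+XB=C$ when $A$ and $B$ are independent $n\times n$ matrices with independent standard normal entries. Let $\mathrm{sep}$ be the smallest singular value of $X\mapsto AX+XB$. We prove that $P(n^{3/2}\mathrm{sep}>t)\to\exp(-2t/3-t^2/6)$ as $n\to\infty$, so the condition number has order $n^2$. We also find the joint limit of the smallest singular values, the limit law of Varah's distance to a singular equation, and the laws for complex Gaussian entries. Finally, if $\|A\|\le1$, $B$ is arbitrary, and all their entries receive independent complex Gaussian noise of variance $\sigma^2/n$ with $\sigma\le1$, then $1/\mathrm{sep}=O(n^2\sigma^{-2}\log(n/\sigma))$ in probability. The power of $n$ is optimal.

**Keywords:** Sylvester equation; separation of matrices; condition number; Ginibre ensemble; smoothed analysis

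**Mathematics Subject Classification:** 15A24, 60B20, 65F35

## 1. Introduction

The Sylvester equation

$$AX+XB=C \tag{1.1}$$

is a basic tool in control theory and in the computation of invariant subspaces [1]. For $n\times n$ coefficients it is a linear system of order $n^2$ with matrix $T=A\otimes I+I\otimes B^T$. Two classical numbers measure its distance from singularity:

$$\mathrm{sep}=\sigma_{\min}(T),\qquad \mathrm{sep}_\lambda=\min_{z\in\mathbb C}\big[\sigma_{\min}(A-zI)+\sigma_{\min}(B+zI)\big].$$

The first controls the sensitivity of (1.1) and of invariant subspaces [2,3]. The second, due to Varah [4], is the least $\|E\|+\|F\|$ over complex perturbations $E,F$ of $A,B$ that make $T$ singular. For nonnormal matrices both can be far smaller than the distance between the spectra of $A$ and $-B$.

Yu, Peng, Tang and Peng [5] solve a constrained least squares version of (1.1) by alternating direction methods with an inner LSQR iteration. They tune these methods on matrices with independent standard normal entries. This raises a basic question: how well conditioned is such a Sylvester operator?

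For an ordinary real Gaussian matrix of order $N$, Edelman [6] proved that $P(\sqrt N\sigma_{\min}>t)\to\exp(-t-t^2/2)$. Sankar, Spielman and Teng [7] obtained a bound of the same order for Gaussian perturbations of any matrix. These results do not apply to $T$, whose $n^4$ entries contain only $2n^2$ random variables.

The closest earlier work concerns eigenvalue condition numbers of a single matrix. Banks, Kulkarni, Mukherjee and Srivastava [8] bound them under complex Gaussian perturbations, and real perturbations are treated in [9,10]. In the smoothed setting of the abstract, [7,8] and the triangle inequality give $1/\mathrm{sep}=O(n^{5/2}\sigma^{-2})$. Fyodorov [11] and Bourgade and Dubach [12] found the limit law of one eigenvalue condition number; see also [13]. To our knowledge, even the correct power of $n$ for $\mathrm{sep}$ has not been determined.

In this paper we prove, for independent real Gaussian $A$ and $B$ and every $t\ge0$, that

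$$P(n^{3/2}\mathrm{sep}>t)\to e^{-2t/3-t^2/6},\qquad P(n\,\mathrm{sep}_\lambda>t)\to e^{-\sqrt\pi\,t/2-3t^2/8} \tag{1.2}$$

(Theorems 4.1 and 4.2). Thus the two separations typically differ by a factor of order $\sqrt n$. The smallest singular values of $T$ converge, after scaling, to the union of two Poisson processes, one of which has every point doubled. The proof rests on two facts about one Gaussian matrix. Its matrix of unit eigenvectors has norm $n^{o(1)}$, and the condition numbers of distant eigenvalues are asymptotically independent. We then treat complex Gaussian perturbations of deterministic coefficients, and prove a bound whose dependence on $n$ is optimal up to a logarithm (Theorem 5.1).

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. A *Gaussian matrix* has independent centered normal entries with $E|g|^2=1$. It is real unless stated otherwise. "With high probability" (w.h.p.) means with probability tending to one, and $O_P,o_P$ denote orders in probability. The constant in $a\lesssim b$ does not depend on $n$. To *weight* a law by $f\ge0$ means to multiply it by $f$ and normalize.

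## 2. Preliminaries

This section fixes the spectral notation and states the known results that we use.

Almost surely $A$ has simple eigenvalues $\lambda_i$. Its spectral projectors are $P_i=\kappa_ix_iy_i^*$, where $x_i,y_i$ are unit right and left eigenvectors and $\kappa_i\ge1$ is the condition number of $\lambda_i$. The corresponding objects for $B'=-B^T$ are $\mu_j,\kappa_j',x_j',y_j'$. Then

$$T^{-1}=\sum_iP_i\otimes(\lambda_i-B')^{-1}=\sum_{i,j}\frac{\kappa_i\kappa_j'}{\lambda_i-\mu_j}(x_i\otimes x_j')(y_i\otimes y_j')^*. \tag{2.1}$$

Let $\Lambda=\mathbb R\cup\{\operatorname{Im}z>0\}$, with the measure $dz$ equal to length on $\mathbb R$ and area elsewhere. For distinct $z_1,\dots,z_k\in\Lambda$, put $\beta_l=1$ if $z_l$ is real and $\beta_l=2$ otherwise. Put $q=\sum\beta_l$ and $m=n-q$. For Gaussian $A$, the correlation function $\rho_k$ and the conditional (Palm) law $P_z$ are defined by

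$$E\sum f(A,\lambda_{i_1},\dots,\lambda_{i_k})=\int\rho_k(z)\,E_zf(A,z)\,dz,$$

where the sum is over ordered tuples of distinct eigenvalues in $\Lambda$.

**Lemma 2.1.** *[14,15] Under $P_z$, the matrix $A$ is orthogonally similar to*

$$\begin{pmatrix}Z&W^T\\0&G^T\end{pmatrix},$$

*where $Z,W,G$ are independent and have the following laws.*

- *$W$ is an $m\times q$ Gaussian matrix.*
- *$G$ has the $m\times m$ Gaussian law weighted by $\prod_l|\det(G-z_l)|^{\beta_l}$.*
- *$Z$ is block upper triangular with independent blocks, Gaussian above the block diagonal. Its $l$th diagonal block is $z_l$ if $z_l$ is real. If $z_l=x+iy$ with $y>0$, the block is $\left(\begin{smallmatrix}x&b\\-c&x\end{smallmatrix}\right)$, where $b,c>0$, $bc=y^2$, and $\omega=b-c$ has density proportional to $|\omega|(\omega^2+4y^2)^{-1/2}e^{-\omega^2/2}$.*

For $q=n$ this describes $A$ given its spectrum, listed in any order. The variable $|\omega|$ is stochastically dominated by $\chi_2$. A $2\times2$ block is within $|\omega|$ of the normal block with $b=c=y$, and its eigenvalues have condition number $(1+\omega^2/4y^2)^{1/2}$.

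Transposition preserves $P_z$. Indeed, it preserves the law and the spectrum of $A$, which gives the claim for almost every $z$, and the description above is continuous in $z$.

**Lemma 2.2.** *For Gaussian $A$ the following hold.*

*(i) For each fixed $k$, $\rho_k$ is bounded uniformly in $n$ and $z$. Moreover $\rho_1(z)\lesssim\operatorname{Im}z$ for nonreal $z$.*

*(ii) Suppose $z_l/\sqrt n\to u_l$, where the $u_l\in\Lambda$ are distinct, $|u_l|<1$, and $z_l$ is real exactly when $u_l$ is real. Then $\rho_k(z)\to\prod_lc_{\beta_l}$, with $c_1=(2\pi)^{-1/2}$ and $c_2=1/\pi$.*

*(iii) The spectral radius of $A$ is at most $(1+o_P(1))\sqrt n$.*

Parts (i) and (ii) are consequences of the explicit one-point densities [14,15] and Pfaffian kernels ([16] for even $n$, [17,18] for odd $n$). For the uniform bound see also [19, Lemma 11]. To read off (ii), fix $\theta<1$. On $|z|\le\theta\sqrt n$ the kernel differs from its $n=\infty$ limit only through tails of exponential series and normalized monomials of degree $n+O(1)$. These are exponentially small, and the off-diagonal blocks of the limit kernel have Gaussian decay. Part (iii) is in [20].

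**Lemma 2.3.** *[21] Under a log-concave probability law, every complex-valued polynomial $p$ of degree at most $D$ satisfies $\|p\|_{L^2}\lesssim\|p\|_{L^1}$, with a constant depending only on $D$.*

Write $\tilde E$ for expectation under the law weighted by $|p|$. The Cauchy–Schwarz and Paley–Zygmund inequalities give, for some $c=c(D)>0$,

$$\tilde E|f|\lesssim(E|f|^2)^{1/2},\qquad P(|p|\ge c\|p\|_{L^2})\ge c. \tag{2.2}$$

The weight of $G$ in Lemma 2.1 is the modulus of a polynomial of degree at most $q$ in each row. So (2.2) applies to any row, conditionally on the others.

## 3. Eigenvectors of a Gaussian matrix

In this section we prove the two facts announced in the introduction. We begin with two lemmas.

Given $z_1,\dots,z_k$, append the conjugates of the nonreal points and index the resulting $q$ points by $a,b$. Put $R_a=(G-z_a)^{-1}$. If $\xi_a$ is a unit eigenvector of $Z^T$ for $z_a$, then $(\xi_a,-R_aW\xi_a)$ is an eigenvector of $A^T$ in the basis of Lemma 2.1. Hence

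$$\kappa_a=\kappa_a^Z\big(1+\|R_aW\xi_a\|^2\big)^{1/2}, \tag{3.1}$$

where $\kappa_a^Z$ is the condition number of $z_a$ in $Z$. Estimates like the next one appear in [22].

**Lemma 3.1.** *Under $P_z$, the variables $|z_a-z_b||x_a^*x_b|$ and $|z_a-z_b||y_a^*y_b|$ have Gaussian tails, with constants depending only on $k$. Consequently, w.h.p.,*

$$|x_i^*x_j|+|y_i^*y_j|\le\frac{\log n}{|\lambda_i-\lambda_j|}\quad\text{for all }i\ne j.$$

*Proof.* Write $Z=N+E$, where $N$ is block diagonal and normal and $\|E\|$ has Gaussian tails. Then $\|(N-z_a)x_a\|\le\|E\|$. By normality, also $\|(N-z_b)^*x_b\|\le\|E\|$. Therefore $|z_a-z_b||x_b^*x_a|\le2\|E\|$. Transposition gives the bound for left eigenvectors. Summing the tail probabilities over the at most $n^2$ pairs, with $k\le2$, gives the last claim. □

**Lemma 3.2.** *Under $P_z$, $\|R_a\|_F=O_P(\sqrt n)$. For $k=1$, uniformly in $z$,*

$$E_z\kappa^s\lesssim\begin{cases}n^{s/2},&z\text{ real},\ 0<s<2,\\ n^{s/2}(1+1/\operatorname{Im}z)^s,&z\text{ nonreal},\ 0<s<3.\end{cases}$$

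*Proof.* Let $\nu$ be a unit vector annihilated by rows $2,\dots,m$ of $G-z_a$, and let $\ell$ be the first entry of $(G-z_a)\nu$. Then $\|R_ae_1\|=1/|\ell|$. The real or the imaginary part of $\nu$ has norm at least $2^{-1/2}$. So, given the other rows, $P(|\ell|\le t)\lesssim t$ under the unweighted law. By (2.2), $1/|\ell|=O_P(1)$ under $P_z$.

The law of $G$ is invariant under orthogonal similarity. Thus, for an independent Gaussian vector $w$, $\|R_aw\|$ has the law of $\|w\|/|\ell|$. Apply the second inequality in (2.2) to the polynomial $\|R_aw\|^2$ in $w$. It gives $\|R_a\|_F=O_P(\sqrt n)$.

For $k=1$, the conditional weight of the first row is $|\ell|^\beta$. The weighted conditional mean of $|\ell|^{-s}$ is $E|\ell|^{\beta-s}/E|\ell|^\beta$. This is bounded for $\beta\le s<\beta+1$, and hence for all smaller positive $s$. Now use (3.1), the bound on $\kappa^Z$, and the fact that $W$ has at most two columns. □

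**Theorem 3.1.** *Let $A$ be Gaussian and $\eta>0$. W.h.p. the matrices $[x_1,\dots,x_n]$ and $[y_1,\dots,y_n]$ have spectral norm at most $n^\eta$.*

*Proof.* By transposition it suffices to treat right eigenvectors. Put $d=n^{\eta/4}$. By Lemma 2.2, the number of eigenvalues in a unit square has bounded moments of all orders. A union bound shows that w.h.p. no square of the integer grid contains more than $d$ eigenvalues.

Condition on such a spectrum. Greedy coloring splits the eigenvalues in $\Lambda$ into $O(d^3)$ classes, each with mutual distances at least $d$. We show that the unit eigenvectors of one class form a matrix of norm at most $2$, except with probability $O(n^{-2})$. Adding the classes and their conjugates then gives $\|[x_1,\dots,x_n]\|^2\lesssim d^3$, as required.

List the class $z_1,\dots,z_k$ first in Lemma 2.1. Write the leading block of the Schur form as $D+U$, where $D=\operatorname{diag}(Z_1,\dots,Z_k)$ and $U$ is strictly block upper triangular and Gaussian. Except with probability $O(n^{-2})$, every $Z_j$ is within $\log n$ of its normal block. Condition on such a $D$. For $i<j$ and large $n$, the map $\mathcal L_{ij}(Y)=YZ_j-Z_iY$ satisfies

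$$\|\mathcal L_{ij}^{-1}\|\le2/|z_i-z_j|.$$

Define a strictly block upper triangular $K$, one block column at a time, by

$$\mathcal L_{ij}(K_{ij})=\sum_{l<j}(I-K)_{il}U_{lj}. \tag{3.2}$$

This says that $(I-K)(D+U)=D(I-K)$. The eigenvectors of the class are therefore $(I-K)^{-1}v_j$, where $v_j$ is a unit eigenvector of $Z_j$ placed in block $j$. The $v_j$ are orthonormal, and $\|(I-K)^{-1}v_j\|\ge1$ by triangularity. So it suffices to prove $\|K\|\le1/2$.

Let $\tilde K$ follow (3.2) while the previous block columns form a matrix of norm at most $1/2$, and let it have zero columns afterwards. Given the previous columns of $U$, block column $j$ of $\tilde K$ is centered Gaussian. Its covariance is at most the diagonal matrix with entries $9|z_i-z_j|^{-2}$ in block $i$.

Using fresh randomness, add to each block column a centered Gaussian that makes up the difference in covariance. The result $\Gamma$ has independent Gaussian entries with these deterministic variances, and $E[\Gamma\mid U]=\tilde K$. By Jensen's inequality, $E\|\tilde K\|^p\le E\|\Gamma\|^p$ for $p\ge1$.

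Since the class is $d$-separated, each row or column of variances has sum at most $v$, where $v\lesssim d^{-2}\log n$. The inequality $P(\|\Gamma\|\ge t)\le2ne^{-t^2/(2v)}$ for matrix Gaussian series [23] gives $E\|\Gamma\|^p\lesssim(d^{-1}\log n)^p$. For a large fixed $p$ we obtain $P(\|\tilde K\|>1/2)=O(n^{-2})$. On the complementary event the recursion never stopped, so $K=\tilde K$. □

The next theorem extends the one-point laws of [11–13] to several eigenvalues.

**Theorem 3.2.** *Let $z_l/\sqrt n\to u_l$ as in Lemma 2.2(ii). Under $P_z$,*

$$\big(\kappa_l^2/n\big)_{l\le k}\Rightarrow\big((1-|u_l|^2)/Y_l\big)_{l\le k},$$

*where the $Y_l$ are independent. On $(0,\infty)$, $Y_l$ has density $\frac12e^{-y/2}$ if $u_l$ is real and $ye^{-y}$ otherwise.*

*Proof.* **Step 1: near orthogonality of the resolvents.** The matrix $Z$ is within $O_P(1)$ of a normal matrix whose eigenvalue gaps have order $\sqrt n$. So $\kappa_a^Z\to1$ in probability. With suitable phases, $\xi_a=f_a+o_P(1)$, where $f_a$ is a coordinate vector in a $1\times1$ block or $(1,\pm i)^T/\sqrt2$ in a $2\times2$ block.

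The vectors $w_a=Wf_a$ are real or complex Gaussian. They are independent, except that conjugate points have conjugate vectors. By (3.1) and Lemma 3.2,

$$\kappa_a=\|R_aw_a\|+o_P(\sqrt n). \tag{3.3}$$

For $a\ne b$, Lemma 3.1 for left eigenvectors gives $w_a^*R_a^*R_bw_b=o_P(n)$. Given $G$, this quadratic polynomial has second moment $\|R_a^*R_b\|_F^2$ if $z_b\ne\bar z_a$. If $z_b=\bar z_a$, the matrix $R_a^*R_b$ is symmetric and the second moment is twice as large. By (2.2), $\|R_a^*R_b\|_F=o_P(n)$.

We improve this to the trace norm. Let $s_1\ge s_2\ge\cdots$ be the singular values of $R_a$, and delete $K\ge4$ rows of $G-z_a$. Interlacing and the negative second moment identity [24, Lemma A.4] give

$$\sum_{j>K}s_j^2\le\sum_id_i^{-2},$$

where $d_i$ is the distance from a remaining row to the span of the other remaining rows. This distance is the norm of the image of the row under an orthogonal projector $\Pi$ of rank $K+1$. Since $\operatorname{Re}\Pi\succeq\Pi/2$, Anderson's inequality shows that $d_i^2$ stochastically dominates $\chi^2_{K+1}/2$ under the unweighted conditional law. By (2.2), $E_z\sum_{j>K}s_j^2\lesssim n/K$. Now

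$$\|R_a^*R_b\|_*\le\sqrt K\,\|R_a^*R_b\|_F+\Big(\sum_{j>K}s_j^2\Big)^{1/2}\|R_b\|_F.$$

Let $n\to\infty$ and then $K\to\infty$. Since $G^T$ has the law of $G$, we obtain

$$\|R_a^*R_b\|_*+\|R_aR_b^*\|_*=o_P(n)\qquad(a\ne b). \tag{3.4}$$

**Step 2: reduction to one vector.** Put $S_a=R_a^*R_a/n$, and let $w$ be one real Gaussian vector independent of $G$. For $p_l\ge0$, put $t_a=2p_l/\beta_l$ when $z_a\in\{z_l,\bar z_l\}$. Given $G$, the Laplace transforms at $(p_l)$ of $(w_l^*S_lw_l)_l$ and $(w^TS_lw)_l$ are, respectively,

$$\prod_a\det(I+t_aS_a)^{-1/2},\qquad\det\Big(I+\sum_at_aS_a\Big)^{-1/2}. \tag{3.5}$$

We have $\|S_a\|_*=O_P(1)$, and $\|S_aS_b\|_*=o_P(1)$ for $a\ne b$ by (3.4). The inequality

$$|\det(I+X)-\det(I+Y)|\le\|X-Y\|_*\,e^{1+\|X\|_*+\|Y\|_*}$$

shows that the two transforms differ by $o_P(1)$. By (3.3) and orthogonal invariance, it remains to find the joint limit of the $\|R_le_1\|^2$. Also $E|w^TMw|\le\|M\|_*$ for every $M$, so (3.4) gives

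$$(R_ae_1)^*(R_be_1)=o_P(1)\qquad(a\ne b). \tag{3.6}$$

**Step 3: a recursion.** Householder transformations fixing $e_1$ reduce $G$ to an upper Hessenberg matrix $H$. Under the unweighted law, its entries on and above the diagonal are standard normal, $h_j=H_{j+1,j}$ has the law $\chi_{m-j}$, and all are independent. This law is log-concave, and the weight is $\prod_a|\det(H-z_a)|$.

For $z=z_a$, define $x=x(z)$ and $F=F(z)$ by $x_m=1$ and $(z-H)x=Fe_1$. Then $|\det(H-z)|=|F|\prod_jh_j$. Put

$$N_j^2=\sum_{i\ge j}|x_i|^2,\qquad r_j=\frac{\sqrt n\,x_j}{N_j},\qquad g_j=\sum_{i\ge j}\frac{H_{ji}x_i}{N_j},\qquad\zeta_a=\frac F{N_1}.$$

Thus $\|R_ae_1\|=1/|\zeta_a|$, and

$$\zeta_a=\frac z{\sqrt n}r_1-g_1,\qquad r_{j-1}=\frac{\sqrt n}{h_{j-1}}\frac{N_j}{N_{j-1}}\Big(\frac z{\sqrt n}r_j-g_j\Big). \tag{3.7}$$

The entries $x_j,\dots,x_m$ depend only on the rows below row $j$. Applying (2.2) to row $j$ gives $E_z|g_j|\lesssim1$. It also shows that w.h.p. $|h_j/\sqrt n-1|\le n^{-1/4}$ for all $j\le\log^2n$.

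Fix $\theta$ with $\max|u_l|<\theta<1$. In this range of $j$ we then have $|r_{j-1}|\le\theta|r_j|+2|g_j|$, and always $|r_j|\le\sqrt n$. Iterating gives

$$\limsup_nP_z(|r_J|>t)\lesssim1/t, \tag{3.8}$$

with a constant independent of the fixed index $J$. In particular $\zeta_a=O_P(1)$ and $N_1/N_J\to1$ in probability. By (3.6), the Gram matrix of the unit vectors $\nu_a=(x_i(z_a))_{i\ge J}/N_J(z_a)$ tends to the identity in probability.

**Step 4: the limit.** Fix $J$ and condition on the rows below row $J$. These determine $\nu_a$ and $r_J(z_a)$. Consider any sequence of conditions along which the Gram matrix tends to the identity and $u_l^Jr_J(z_l)\to b_l$. Under the unweighted law of the first $J$ rows, (3.7) gives

$$\zeta_l=b_l-\sum_{j=1}^Ju_l^{j-1}\sum_{i\ge J}H_{ji}(\nu_l)_i+o_P(1).$$

So the $\zeta_l$ tend to independent Gaussians with means $b_l$ and variances $(1-|u_l|^{2J})/(1-|u_l|^2)$. They are real for real $u_l$. Otherwise they are circular complex, because $\nu_l$ and $\bar\nu_l$ become orthogonal.

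The conditional weight is proportional to $|p|$, where

$$p=\prod_a\Big(\frac{F(z_a)}{N_J(z_a)}\prod_{j<J}\frac{h_j}{\sqrt n}\Big)=\prod_a\zeta_a+o_P(1).$$

This is a polynomial of degree at most $qJ$ in the first $J$ rows. It is tight, so by (2.2) it is bounded in $L^2$ and uniformly integrable. The weighted conditional law of $(\zeta_l)$ therefore tends to the Gaussian law above, weighted by $\prod_l|\zeta_l|^{\beta_l}$. Call this law $Q_{J,b}$.

By Step 3 and compactness, for bounded continuous $f$ the conditional mean of $f(\zeta)$ is $Q_{J,b}(f)+o_P(1)$, with $b_l=u_l^Jr_J(z_l)$. Let $n\to\infty$ and then $J\to\infty$. By (3.8), the means $b_l$ vanish. Hence the variables $(1-|u_l|^2)^{1/2}\zeta_l$ tend to independent standard Gaussians, each weighted by the $\beta_l$th power of its modulus. Their squared moduli have the laws of the $Y_l$. □

## 4. Limit laws

We now prove (1.2). The matrices $A$ and $B$ are independent and Gaussian. By Lemma 2.2(iii), we may count only eigenvalues of modulus at most $2\sqrt n$. Put

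$$h_{ij}=\sqrt n(\mu_j-\lambda_i),\qquad\hat\kappa_i=\kappa_i/\sqrt n,\qquad\hat\kappa_j'=\kappa_j'/\sqrt n,\qquad w_{ij}=(1+\hat\kappa_i)(1+\hat\kappa_j').$$

**Lemma 4.1.** *Uniformly in $t,R\ge1$,*

$$E\,\#\{(i,j):R<|h_{ij}|\le tw_{ij}\}\lesssim t^{5/2}(R^{-1/2}+n^{-1/4}).$$

*Proof.* Consider the measure $E\sum_i(1+\hat\kappa_i)^s\delta_{\lambda_i}$. By Lemmas 2.2 and 3.2, it has bounded density outside the strip $|\operatorname{Im}z|\le1$ for $s\le5/2$. For $s=7/4$, its part inside the strip projects to a bounded density on $\mathbb R$, because $\int_0^1y^{1-7/4}dy<\infty$. Bound the indicator of $|h_{ij}|\le tw_{ij}$ by $(tw_{ij}/|h_{ij}|)^s$, and use the independence of $A$ and $B$.

- With both eigenvalues outside the strip, $s=5/2$ gives a constant times $t^{5/2}n^{-5/4}\,n\int_{R/\sqrt n}^\infty r^{-3/2}dr\lesssim t^{5/2}R^{-1/2}$.
- With both inside, $s=7/4$ gives a constant times $t^{7/4}n^{-7/8}\sqrt n\int_{\mathbb R}\max(R/\sqrt n,|x|)^{-7/4}dx\lesssim t^{7/4}R^{-3/4}$.
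- With exactly one inside, $s=7/4$ gives a constant times $t^{7/4}n^{-7/8}\sqrt n\int_0^{4\sqrt n}r^{-3/4}dr\lesssim t^{7/4}n^{-1/4}$. □

Call the pair $(i,j)$ *close* if $|h_{ij}|\le n^{1/10}$.

**Lemma 4.2.** *W.h.p. the following hold.*

*(i) Every pair with $|h_{ij}|\le n^{1/100}w_{ij}$ is close.*

*(ii) There are at most $n^{1/5}\log n$ close pairs. In each, the two eigenvalues are both real or lie in the same open half-plane.*

*(iii) Distinct close pairs $(i,j)$ and $(i',j')$ satisfy $|\lambda_i-\lambda_{i'}|\ge n^{1/4}$. In particular they share no eigenvalue.*

*Proof.* Part (i) follows from Lemma 4.1. For the rest, put $r=n^{-2/5}$ and use the boundedness of the correlation functions.

The expected number of close pairs is $O(nr^2+\sqrt n\,r)=O(n^{1/5})$. The expected number with a nonreal member within $n^{1/4}$ of the real axis is $O(n^{3/4}r^2)=o(1)$. This proves (ii). It also reduces (iii) to two real pairs, or two pairs in the same open half-plane.

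In a half-plane, the expected number of violations of (iii) is $O(nr^4)$ with a shared eigenvalue and $O(n^{3/2}r^4)$ without. On the real line these bounds are $O(\sqrt n\,r^2)$ and $O(n^{3/4}r^2)$. All four tend to zero. □

**Lemma 4.3.** *Put $\tau_{ij}=|h_{ij}|/g(\hat\kappa_i,\hat\kappa_j')$, where $g(a,b)=ab$ or $g(a,b)=\max(a,b)$. The values $\tau_{ij}$ from real pairs, and those from pairs in the open upper half-plane, converge jointly to two independent Poisson processes on $[0,\infty)$. Their means on $[0,t]$ are*

$$\tfrac23t\ \text{ and }\ \tfrac16t^2\quad\text{for }g=ab,\qquad\tfrac{\sqrt\pi}2t\ \text{ and }\ \tfrac38t^2\quad\text{for }g=\max.$$

*For fixed $t$, w.h.p. the only other pairs with $\tau_{ij}\le t$ are the conjugates of those in the upper half-plane.*

*Proof.* Since $g(\hat\kappa_i,\hat\kappa_j')\le w_{ij}$, the last claim follows from Lemma 4.2. By Lemma 4.1, we may impose $|h_{ij}|\le R$ and let $R\to\infty$ at the end. We may also require $u=\lambda_i/\sqrt n$ to satisfy $|u|<1$. Indeed, the expected number of remaining pairs with $1\le|u|\le1+\epsilon$ is $O(R^2\epsilon)$, and w.h.p. there are none farther out.

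Attach to each pair the point $(u,h_{ij},\hat\kappa_i,\hat\kappa_j')$, and compute the $k$th factorial moment measure. A tuple of distinct pairs defines a bipartite graph on the eigenvalues. As the correlation functions are bounded, a component with $v$ vertices of type $\beta$ contributes a factor $O(n^{\beta(2-v)/2})$. So tuples that share an eigenvalue contribute $o(1)$.

For the other tuples, the change of variables to $(u_l,h_l)$ has Jacobian one. Their density is $\rho_k(\sqrt n\,u)\rho_k(\sqrt n\,u+h/\sqrt n)$, which is bounded and tends almost everywhere to $\prod_lc_{\beta_l}^2$. Theorem 3.2, applied to $A$ and $B'$ separately, gives the limit law of the condition numbers.

By dominated convergence, the factorial moment measures tend to the powers of one finite measure. It is $c_\beta^2\,du\,dh$ times the law of two independent copies of $((1-|u|^2)/Y)^{1/2}$. The limit process is therefore Poisson. After $R\to\infty$, the two means are

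$$\frac t\pi\int_{-1}^1Eg\,du,\qquad\frac{t^2}\pi\int_{|u|<1,\ \operatorname{Im}u>0}Eg^2\,du.$$

For real $u$, $EY^{-1/2}=\sqrt{\pi/2}$ and $E\min(Y,Y')^{-1/2}=\sqrt\pi$. For nonreal $u$, $EY^{-1}=1$ and $E\min(Y,Y')^{-1}=3/2$. The integrals of $1-u^2$ and $(1-u^2)^{1/2}$ over $(-1,1)$ are $4/3$ and $\pi/2$. Those of $(1-|u|^2)^2$ and $1-|u|^2$ over the half-disc are $\pi/6$ and $\pi/4$. These give the stated means. □

**Theorem 4.1.** *Let $A,B$ be independent real Gaussian matrices, and let $s_1\le s_2\le\cdots$ be the singular values of $T$. Take independent Poisson processes on $(0,\infty)$ with intensities $\frac23\,dt$ and $\frac t3\,dt$. List their points as $\tau_1\le\tau_2\le\cdots$, counting each point of the second process twice. For every fixed $k$,*

$$n^{3/2}(s_1,\dots,s_k)\Rightarrow(\tau_1,\dots,\tau_k).$$

*In particular, $P(n^{3/2}\mathrm{sep}>t)\to\exp(-2t/3-t^2/6)$ for all $t\ge0$.*

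*Proof.* Take $g=ab$. The coefficient of the pair $(i,j)$ in (2.1) has modulus $n^{3/2}/\tau_{ij}$. We work on the events of Lemmas 3.1 and 4.2, and of Theorem 3.1 for both matrices with $\eta=1/1000$.

The pairs that are not close have $\tau_{ij}>n^{1/100}$. Their sum in (2.1) is a diagonal matrix multiplied on each side by a Kronecker product of two eigenvector matrices. Its norm is at most $n^{4\eta}n^{3/2-1/100}=o(n^{3/2})$.

Over the close pairs, the Gram matrix of the vectors $x_i\otimes x_j'$ differs from the identity by at most

$$n^{1/5}\log n\cdot n^{-1/4}\log n=o(1)$$

in norm. The same holds for the vectors $y_i\otimes y_j'$. So the nonzero singular values of this part of (2.1) are the ordered numbers $n^{3/2}/\tau_{ij}$, up to factors $1+o(1)$. Weyl's inequality and Lemma 4.3 complete the proof, since conjugate pairs have the same $\tau_{ij}$. □

**Theorem 4.2.** *For independent real Gaussian $A,B$ and all $t\ge0$,*

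$$P(n\,\mathrm{sep}_\lambda>t)\to\exp(-\sqrt\pi\,t/2-3t^2/8).$$

*Proof.* Work on the same events, and take $g=\max$. Put $a_i(z)=n|z-\lambda_i|/\kappa_i$ and $b_j(z)=n|z-\mu_j|/\kappa_j'$. Then

$$\min_z\,[a_i(z)+b_j(z)]=\tau_{ij},\qquad|h_{ij}|\le a_i(z)\hat\kappa_i+b_j(z)\hat\kappa_j'.$$

Suppose $a_i(z)$ and $b_j(z)$ are both at most $n^{1/100}$. By Lemma 4.2, $(i,j)$ is close, and no other $a_{i'}(z)$ or $b_{j'}(z)$ is that small. Expanding the resolvents in eigenvectors and using Theorem 3.1 gives, uniformly for such $z$ outside the spectra,

$$\frac{\|(A-z)^{-1}\|}n=\frac1{a_i(z)}+O(n^{2\eta-1/100}),\qquad\frac{\|(B'-z)^{-1}\|}n=\frac1{b_j(z)}+O(n^{2\eta-1/100}).$$

Now compare the continuous functions

$$n\sigma_{\min}(A-z)+n\sigma_{\min}(B'-z),\qquad\min_ia_i(z)+\min_jb_j(z).$$

If the first is at most $\log n$, Theorem 3.1 bounds the second by $n^{2\eta}\log n$. So the expansion applies wherever either function is at most $\log n$, and there their ratio is $1+o(1)$. The minimum of the second function is $\min\tau_{ij}=O_P(1)$. Hence $n\,\mathrm{sep}_\lambda=\min\tau_{ij}+o_P(1)$, and Lemma 4.3 applies. □

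**Theorem 4.3.** *For independent complex Gaussian $A,B$ and all $t\ge0$,*

$$P(n^{3/2}\mathrm{sep}>t)\to e^{-t^2/3},\qquad P(n\,\mathrm{sep}_\lambda>t)\to e^{-3t^2/4}.$$

*Proof.* Take $\Lambda=\mathbb C$ and all $\beta_l=2$. The complex Schur decomposition gives Lemma 2.1 with unitary similarity, complex Gaussian entries, $1\times1$ diagonal blocks and $q=k$ [11,12]. Ginibre's determinantal formula [25] gives $\rho_k\le\pi^{-k}$, the limit $\pi^{-k}$ in Lemma 2.2(ii), and Lemma 2.2(iii).

The preceding proofs now apply with no real eigenvalues, no conjugate points and no strip. Lemma 3.2 holds for $s<3$ without the factor involving $\operatorname{Im}z$. In Theorem 3.2, the vector $w$ is complex and $h_j$ has the law $\chi_{2(m-j)}/\sqrt2$. The transforms (3.5) become $\prod_l\det(I+p_lS_l)^{-1}$ and $\det(I+\sum_lp_lS_l)^{-1}$. The weight in Step 4 becomes $|p|^2$, a polynomial in the real and imaginary parts of the entries. In Lemma 4.3 only the second process remains. Its mean doubles, because $u$ ranges over the whole disc. □

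## 5. Smoothed analysis

In this section the coefficients have arbitrary means and the noise is complex. Instead of Theorem 3.1, we use a bound on eigenvector overlaps weighted by condition numbers.

The first lemma combines the one-column argument of [7] with the limiting area argument of [8]. We need it to survive a determinant weight.

**Lemma 5.1.** *Let $A$ be a fixed square matrix plus a complex Gaussian matrix, or let it have this law weighted by $|\det(A-z_0)|^2$. For every fixed unit vector $u$, every $z\in\mathbb C$ and $t>0$, and every measurable $f\ge0$,*

$$P\big(\|u^*(A-z)^{-1}\|^2\ge t\big)\le\frac1t,\qquad E\sum_j\|u^*P_j\|^2f(\lambda_j)\le\frac1\pi\int_{\mathbb C}f. \tag{5.1}$$

*Proof.* We may take $u=e_1$ and condition on all columns except the first. Then $\|u^*(A-z)^{-1}\|=1/|b+g|$, where $b$ is fixed and $g$ is a standard complex Gaussian component of the first column.

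The conditional weight is $|b_0+ag+a'g'|^2/(1+|b_0|^2)$, where $b_0$ is fixed, $|a|^2+|a'|^2=1$, and $g'$ is an independent standard complex Gaussian. By Cauchy–Schwarz, its mean over $g'$ is at most $1+|g|^2$. Under either law, the density of $g$ is therefore at most $(1+|g|^2)e^{-|g|^2}/\pi\le1/\pi$. This proves the first bound.

The eigenvalues are almost surely simple. So, for every open $D\subset\mathbb C$,

$$\pi\sum_{\lambda_j\in D}\|u^*P_j\|^2\le\liminf_{t\to\infty}\ t\cdot\operatorname{area}\{z\in D:\|u^*(A-z)^{-1}\|^2\ge t\}.$$

Fatou's lemma and Fubini's theorem give the second bound for indicators of open sets, and hence for all $f\ge0$. □

Summing (5.1) over an orthonormal basis gives $E\sum_j\kappa_j^2f(\lambda_j)\le(n/\pi)\int f$ for matrices of order at most $n$.

**Lemma 5.2.** *Let $A$ be $A_0$ plus a complex Gaussian matrix, with $\|A_0\|\le M$. For $0<\epsilon<R$,*

$$P\Big(\min_{i\ne j}|\lambda_i-\lambda_j|<\epsilon\Big)\le n^2\epsilon^2,$$

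$$E\sum_{i,j:\ \epsilon\le|\lambda_i-\lambda_j|\le R}\|x_i^*P_j\|^2\le2n(M^2+n)\log(R/\epsilon).$$

*Proof.* Choose $i$ uniformly, and condition on $\lambda_i=z$ and $x_i$. In a unitary basis beginning with $x_i$,

$$A=\begin{pmatrix}z&w^*\\0&\check A\end{pmatrix}.$$

The Jacobian of this partial Schur decomposition is proportional to $|\det(\check A-z)|^2$ [11], and the Gaussian density factors over the blocks. So $w$ and $\check A$ are conditionally independent, $E\|w\|^2\le M^2+n$, and $\check A$ has a weighted law as in Lemma 5.1.

Condition numbers are at least one. Thus the expected number of eigenvalues of $\check A$ within $\epsilon$ of $z$ is at most $n\epsilon^2$. Summing over $i$ proves the first claim.

Let $\check P_j$ be the spectral projectors of $\check A$. For $j\ne i$, the first row of $AP_j=\lambda_jP_j$ gives

$$\|x_i^*P_j\|=\frac{\|w^*\check P_j\|}{|\lambda_j-z|}.$$

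Apply (5.1) to $\check A$ with $u=w/\|w\|$ and $f(\zeta)=|\zeta-z|^{-2}\mathbf 1\{\epsilon\le|\zeta-z|\le R\}$. Averaging over $w$ and summing over $i$ proves the second claim. □

**Theorem 5.1.** *Let $A_0,B_0\in\mathbb C^{n\times n}$ with $\|A_0\|\le1$, and let $0<\sigma\le1$ and $0<\delta\le1/2$. Put $A=A_0+\sigma n^{-1/2}G_1$ and $B=B_0+\sigma n^{-1/2}G_2$, where $G_1,G_2$ are independent complex Gaussian matrices. With probability at least $1-\delta-2e^{-n}$,*

$$\frac1{\mathrm{sep}}\le\|T^{-1}\|_F\le\frac{c_0\,n^2}{\sigma^2\sqrt\delta}\log\frac n{\sigma\delta},$$

*where $c_0$ is an absolute constant. The power $n^2$ cannot be lowered.*

*Proof.* Multiply both matrices by $M=\sqrt n/\sigma$, so that the noise has unit variance. Put $L=\log(n/(\sigma\delta))$ and $r_i=\|(\lambda_i-B')^{-1}\|_F$. We have

$$|\operatorname{tr}(P_i^*P_j)|=\kappa_i\kappa_j|x_i^*x_j||y_i^*y_j|=\|x_i^*P_j\|\,\|P_iy_j\|.$$

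By (2.1) and the arithmetic–geometric mean inequality,

$$\|T^{-1}\|_F^2\le\sum_{i,j}r_ir_j\|x_i^*P_j\|\,\|P_iy_j\|\le\sum_ia_ir_i^2, \tag{5.2}$$

where $a_i=\frac12\sum_j\big(\|x_i^*P_j\|^2+\|P_jy_i\|^2\big)$.

Let $\mathcal E$ be the event that all $|\lambda_i|\le6M$ and all eigenvalue gaps of $A$ are at least $\sqrt\delta/(2n)$. The standard bound $P(\|G_1\|>5\sqrt n)\le2e^{-n}$ and Lemma 5.2 give $P(\mathcal E^c)\le2e^{-n}+\delta/4$.

The terms $j=i$ in $\sum a_i$ add up to $\sum\kappa_i^2$, whose expectation on $\mathcal E$ is at most $36nM^2$. Lemma 5.2, applied to $A$ and $A^*$, bounds the other terms. Hence

$$E\Big[\mathbf 1_{\mathcal E}\sum_ia_i\Big]\lesssim nM^2L.$$

Now condition on $A$. Each $r_i^2$ is a sum of $n$ squared row norms, and by (5.1) each of these exceeds $t$ with probability at most $1/t$. Truncate all $n^2$ of them at $4n^2/\delta$. This changes nothing, except with probability $\delta/4$, and each truncated variable has mean $O(L)$.

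The truncated right side of (5.2) thus has expectation $O(n^2M^2L^2)$ on $\mathcal E$. Markov's inequality at level $\delta/2$ gives $\|T^{-1}\|_F\lesssim nML/\sqrt\delta$ with the stated probability. All constants here are absolute. Undoing the scaling multiplies the bound by $M$.

For $A_0=B_0=0$ and $\sigma=1$, Theorem 4.3 shows that $n^2\,\mathrm{sep}$ has a finite limit in law. This proves the last claim. □

## 6. Consequences for iterative methods

We return to the real Gaussian test matrices of [5].

**Remark 6.1.** Since $\|T\|_F/n\le\|T\|\le\|A\|+\|B\|$, the ratio $\|T\|/\sqrt n$ lies between $\sqrt2-o_P(1)$ and $4+o_P(1)$. By Theorem 4.1, the condition number of $T$ has exact order $n^2$ in probability. The median of $n^{3/2}\mathrm{sep}$ tends to $\sqrt{4+6\ln2}-2\approx0.856$.

**Remark 6.2.** The inner least squares problems of [5] have normal matrix $T^TT+2\alpha I$, where $\alpha$ is the penalty parameter. For the choice $\alpha=n$ made there, these least squares problems have condition number at most $3+o_P(1)$.

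If the constraints are removed, the ill-conditioning passes to the outer iteration. Run Algorithm 3.2 of [5] from zero, with both constraint sets equal to $\mathbb R^{n\times n}$ and a fixed correction factor $\gamma\in(0,2)$. In the notation of [5], each step multiplies the error of $Y_k+M_k/\alpha$ by

$$I-\gamma\,T^TT(T^TT+2\alpha I)^{-1}.$$

For $\alpha=n$, its spectral radius $\varrho$ w.h.p. equals $1-\gamma\,\mathrm{sep}^2/(\mathrm{sep}^2+2n)$. Hence $n^4(1-\varrho)\Rightarrow\gamma\tau_1^2/2$, and each further digit eventually costs order $n^4$ iterations. This statement does not cover the constrained iteration.

## 7. Conclusions

For independent real or complex Gaussian coefficients, we have found the limit laws of both classical separations of the Sylvester equation (Theorems 4.1–4.3). They have orders $n^{-3/2}$ and $n^{-1}$, and the condition number has order $n^2$. For coefficients of norm at most one under complex Gaussian noise of a fixed relative size, the condition number is $O_P(n^2\log n)$ (Theorem 5.1).

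We have not proved the smoothed bound for real noise, and we do not know whether its logarithm is needed. It also remains open whether (1.2) holds for non-Gaussian entries.

## References

1. R. Bhatia, P. Rosenthal, How and why to solve the operator equation $AX-XB=Y$, *Bull. London Math. Soc.*, **29** (1997), 1–21.
2. G. W. Stewart, Error and perturbation bounds for subspaces associated with certain eigenvalue problems, *SIAM Rev.*, **15** (1973), 727–764.
3. N. J. Higham, Perturbation theory and backward error for $AX-XB=C$, *BIT*, **33** (1993), 124–136.
4. J. M. Varah, On the separation of two matrices, *SIAM J. Numer. Anal.*, **16** (1979), 216–222.
5. S. Yu, J. Peng, Z. Tang, Z. Peng, Iterative methods to solve the constrained Sylvester equation, *AIMS Math.*, **8** (2023), 21531–21553.
6. A. Edelman, Eigenvalues and condition numbers of random matrices, *SIAM J. Matrix Anal. Appl.*, **9** (1988), 543–560.
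7. A. Sankar, D. A. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, *SIAM J. Matrix Anal. Appl.*, **28** (2006), 446–476.
8. J. Banks, A. Kulkarni, S. Mukherjee, N. Srivastava, Gaussian regularization of the pseudospectrum and Davies' conjecture, *Comm. Pure Appl. Math.*, **74** (2021), 2114–2131.
9. J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava, Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations, arXiv:2005.08930.
10. V. Jain, A. Sah, M. Sawhney, On the real Davies' conjecture, *Ann. Probab.*, **49** (2021), 3011–3031.
11. Y. V. Fyodorov, On statistics of bi-orthogonal eigenvectors in real and complex Ginibre ensembles: combining partial Schur decomposition with supersymmetry, *Comm. Math. Phys.*, **363** (2018), 579–603.
12. P. Bourgade, G. Dubach, The distribution of overlaps between eigenvectors of Ginibre matrices, *Probab. Theory Related Fields*, **177** (2020), 397–464.
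13. M. Osman, Universality for diagonal eigenvector overlaps of non-Hermitian random matrices, preprint, 2024.
14. A. Edelman, E. Kostlan, M. Shub, How many eigenvalues of a random matrix are real? *J. Amer. Math. Soc.*, **7** (1994), 247–267.
15. A. Edelman, The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law, *J. Multivariate Anal.*, **60** (1997), 203–232.
16. A. Borodin, C. D. Sinclair, The Ginibre ensemble of real random matrices and its scaling limits, *Comm. Math. Phys.*, **291** (2009), 177–224.
17. H.-J. Sommers, W. Wieczorek, General eigenvalue correlations for the real Ginibre ensemble, *J. Phys. A*, **41** (2008), 405003.
18. P. J. Forrester, A. Mays, A method to calculate correlation functions for $\beta=1$ random matrices of odd size, *J. Stat. Phys.*, **134** (2009), 443–462.
19. T. Tao, V. Vu, Random matrices: universality of local spectral statistics of non-Hermitian matrices, *Ann. Probab.*, **43** (2015), 782–874.
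20. S. Geman, The spectral radius of large random matrices, *Ann. Probab.*, **14** (1986), 1318–1328.
21. A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.*, **8** (2001), 233–248.
22. F. Benaych-Georges, O. Zeitouni, Eigenvectors of non normal random matrices, *Electron. Commun. Probab.*, **23** (2018), no. 70.
23. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.*, **12** (2012), 389–434.
24. T. Tao, V. Vu, Random matrices: universality of ESDs and the circular law (with an appendix by M. Krishnapur), *Ann. Probab.*, **38** (2010), 2023–2065.
25. J. Ginibre, Statistical ensembles of complex, quaternion, and real matrices, *J. Math. Phys.*, **6** (1965), 440–449.
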